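# Single-Step Optimality Can Stall Layer Verification on Deep Draft Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative tree decoding speeds up language model inference by checking a tree of drafted tokens in one target call. Layer Verification (LV) (Cha et al., 2026) builds a lossless tree verifier from any single-step verifier. We ask which single-step verifiers LV rewards, on complete $b$-ary trees with i.i.d. children and growing depth $H$.

Consider first context-independent models in which single-step verification must sometimes fail. Under mild regularity conditions on the verifier, we define a **split entropy** whose sign, when nonzero, decides whether LV accepts $\Theta(H)$ or $O(1)$ tokens in expectation. For K-SEQ it equals $\log b-\mathrm{KL}(\text{target}\,\|\,\text{draft})$, the largest possible value. On full-support models, exact Global Resolution and recursive rejection sampling fall strictly short of it. The K-SEQ threshold extends to context-dependent models with bounded log-likelihood ratios and a uniform gap in KL rate.

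Finally, for each large $H$ we construct a position-dependent model on which LV accepts $O(\log H)$ tokens with *every* single-step optimal verifier, but $\Omega(H)$ tokens with the suboptimal K-SEQ. This separation is the largest possible up to the logarithm.

## 1. Introduction

Autoregressive language models spend one forward pass on each token. Speculative decoding (Leviathan et al., 2023) lowers this cost: a small model drafts continuations, and a verifier accepts part of the draft without changing the output distribution. For several candidates at one position, the available verifiers include K-SEQ (Sun et al., 2023), recursive rejection sampling (RRS) (Jeon et al., 2024), and Global Resolution (GR) (Thomas & Pal, 2026). Solved exactly, GR maximizes the acceptance probability.

Cha et al. (2026) study how to *lift* such a rule to a tree. Token Verification (TV) applies it node by node and follows one accepted child. Their Layer Verification (LV) instead propagates scores through whole layers. LV with GR is optimal for one step and for one chain, and it has the highest acceptance length in their main experiments, at depths up to five.

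This suggests that a better single-step verifier gives a better tree verifier. However, LV uses more than the acceptance probability of its base rule. It also inherits the way that rule divides acceptance among siblings. A score spread over many nodes is exposed to many independent draws, whose fluctuations average out. A score concentrated on a few nodes is eventually lost. We therefore ask: *which property of a single-step verifier determines how deep LV can accept?*

We work on complete $b$-ary trees with i.i.d. children. Our contributions are as follows:

- **A criterion.** For context-independent models with optimal single-step acceptance below one, we attach a number $\Gamma_S$ to each regular base verifier $S$. LV accepts $\Theta(H)$ tokens if $\Gamma_S>0$ and $O(1)$ tokens if $\Gamma_S<0$ (Thm. 4.2).
- **A reversed ranking.** On a nonempty open set of such models, LV accepts $\Theta(H)$ tokens with K-SEQ and $O(1)$ tokens with exact GR or RRS (Thm. 4.3).
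- **An optimal threshold.** Under bounded log-likelihood ratios, LV with K-SEQ accepts $\Theta(H)$ tokens when the KL rate is uniformly below $\log b$. No lossless verifier does so when the rate is uniformly above $\log b$. A one-line change gives GR the same threshold (Thm. 4.6).
- **A price for single-step optimality.** On explicit models depending on $H$, every single-step optimal verifier yields $O(\log H)$ tokens under LV, while K-SEQ yields $\Omega(H)$ (Thm. 4.7).

### 1.1. Significance of Studying What a Lifting Preserves

A lifting strategy is attractive because it lets one design the local rule and the tree rule separately. That separation requires a suitable objective for the local rule. Maximum flow is the usual objective, both in LV and in the UniVer lifting (Weng et al., 2026). Our results show that it can cost almost the whole depth of the tree, however ties between maximum flows are broken. They also show that LV's advantage over TV can be unbounded, since TV accepts $O(1)$ tokens on every model covered by Thm. 4.2.

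## 2. Overview of Problem Settings

**Draft Trees.** The vocabulary $\Sigma$ is finite, $b\ge2$, and logarithms are natural. At a context $c$, the draft and target distributions are $p_c$ and $q_c$. We assume that $p_c$ has full support and write $\ell_c=q_c/p_c$, dropping $c$ when it is clear. The model is *context-independent* if $(p_c,q_c)$ does not depend on $c$.

Each node of depth below $H$ has $b$ children, whose tokens $X=(X_1,\dots,X_b)$ are i.i.d. from the draft distribution at that node. Let $\mathcal L_t$ be layer $t$, and let $\mathcal F_t$ be generated by the tokens up to depth $t$. A tree verifier accepts a path of length $t_{\mathsf{out}}$ and appends one token. It is *lossless* if this output, continued by target sampling, has the target law.

**Base Verifiers.** LV calls its base verifier $S$ on a scaled target $Aq$, where $A\in(0,1]$, and places the missing mass on a token that is never drafted. The verifier accepts a token $z$ of the tuple $x$ with probability $\pi(z\mid x)$. LV shares this probability equally among repeated tokens, so we define the *weights*

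$$w_i(x;A)=\frac{\pi(x_i\mid x)}{A\cdot\#\{j:x_j=x_i\}},\qquad W=\sum_{i=1}^b w_i .$$

Feasibility of the underlying flow means

$$AW(x)\le1\quad(\forall x),\qquad \mathbb E\sum_i w_i(X)\mathbb 1[X_i=z]\le q(z)\quad(\forall z).\tag{1}$$

The weights are *saturating* if $\mathbb EW=1$. The verifier is *single-step optimal* if it maximizes $\mathbb EW$ on every input. We write $\alpha$ for this maximum at $A=1$. Appx. C specifies K-SEQ, RRS, and GR, the last at zero tolerance.

**Layer Verification.** The root has score $1$, and the *layer mass* is $A_t=\sum_{v\in\mathcal L_t}\mathsf a_v$. The forward stage of LV gives the $i$-th child of $v\in\mathcal L_t$ the score

$$\mathsf a_{vi}=\mathsf a_v\,w_i\big(X_{\mathsf{Ch}[v]};A_t\big),\tag{2}$$

where $X_{\mathsf{Ch}[v]}$ is the tuple of child tokens. Scores stay zero once $A_t=0$. The backward stage then ensures (see Appx. D.1)

$$\Pr[t_{\mathsf{out}}\ge t]=\mathbb EA_t\quad(t\le H),\qquad \mathbb E\,t_{\mathsf{out}}=\sum_{t=1}^H\mathbb EA_t .\tag{3}$$

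The sequence $\mathbb EA_t$ is nonincreasing and does not depend on $H$. We call $\mathrm{LV}+S$ **linear** if $\inf_t\mathbb EA_t>0$, and **bounded** if $\sum_t\mathbb EA_t<\infty$.

## 3. Cascade Perspective on Layer Verification

If the weights in Eqn. (2) did not depend on $A_t$ or on the context, the scores would form a Mandelbrot cascade. Survival of such a cascade is decided by an entropy (Kahane & Peyrière, 1976; Biggins, 1977). This motivates the following definition.

**Definition 3.1** (Split Entropy)**.** The split entropy of saturating weights is $\gamma(w)=-\mathbb E\sum_i w_i(X)\log w_i(X)$.

It can be negative, because weights can exceed one. To interpret it, define two probability laws on pairs of an index and a tuple:

$$P_w(i,x)=p^{\otimes b}(x)\,w_i(x),\qquad P_\circ(i,x)=p^{\otimes b}(x)\,\ell(x_i)/b .$$

Under $P_w$ the selected token $x_i$ has law $q$. Taking the $P_w$-expectation of $\log w_i-\log\ell(x_i)+\log b$ therefore gives

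$$\gamma(w)=\log b-\mathrm{KL}(q\,\|\,p)-\mathrm{KL}(P_w\,\|\,P_\circ).\tag{4}$$

Branching supplies $\log b$ nats per layer, and correcting the draft uses $\mathrm{KL}(q\|p)$ of them. The verifier wastes the last term. This waste vanishes only for the *proportional weights* $w_i=\ell(x_i)/b$. The max-flow objective cannot detect it, since all saturating flows have the same value.

## 4. Which Verifiers Lift Well?

We first give a general criterion and evaluate it for known verifiers. We then allow the model to depend on the context.

### 4.1. An Entropy Criterion for Linear Acceptance

LV differs from a classical cascade because all nodes in a layer interact through the random mass $A_t$. The criterion must therefore account for every mass at which the verifier is saturating.

**Assumption 4.1** (Regularity)**.** For the given pair $(p,q)$:

- **(R1)** $\mathbb EW(X;A)$ is continuous in $A$, and for some $A_S>0$ it equals $1$ exactly when $A\le A_S$.
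- **(R2)** The map $A\mapsto w(\cdot\,;A)$ is continuous at every point of $(0,A_S]$ and has a limit $w(\cdot\,;0)$ as $A\downarrow0$.
- **(R3)** $W(x;A)>0$ whenever every token of $x$ has positive target probability.

**Theorem 4.2** (Entropy Criterion)**.** *Consider a context-independent model with $\alpha<1$ and a verifier $S$ satisfying Assum. 4.1. Let*

$$\Gamma_S=\max_{0\le A\le A_S}\gamma\big(w(\cdot\,;A)\big).$$

*Then $\mathrm{LV}+S$ is linear if $\Gamma_S>0$ and bounded if $\Gamma_S<0$. (Proof in Appx. D.2.)*

For comparison, TV satisfies $\Pr[t_{\mathsf{out}}\ge t]\le\alpha^t$ on these models with any base verifier.

### 4.2. Thresholds of Existing Verifiers

**Theorem 4.3** (Reversed Ranking)**.** *On every context-independent model with $\alpha<1$, K-SEQ, RRS, and GR satisfy Assum. 4.1, and*

$$\Gamma_{\text{K-SEQ}}=\log b-\mathrm{KL}(q\,\|\,p).$$

*If also every entry of $p$ and $q$ is at least $\mu>0$, then*

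$$\max\{\Gamma_{\mathrm{GR}},\Gamma_{\mathrm{RRS}}\}\le\Gamma_{\text{K-SEQ}}-\frac{\mu^{2b}(1-\alpha)^2}{8b^2}.$$

*Consequently, for every $b\ge2$ and $|\Sigma|\ge2$, there is a nonempty open set of pairs $(p,q)$ on which LV is linear with K-SEQ but bounded with GR and with RRS. (Proof in Appx. D.3.)*

Other optimal verifiers can do much worse than GR. The simplex method, for instance, returns a vertex of the polytope of feasible flows. For diffuse drafts, a vertex rarely divides a score.

**Proposition 4.4** (Vertex Flows)**.** *Consider a context-independent model, and let $B=|\Sigma|\,\|p\|_\infty^b+\binom b2\|p\|_\infty$. If $S$ always returns a vertex of the polytope of feasible $\pi$, then*

$$\mathbb EA_t\le\Big(\sqrt{1-(1-\alpha)^2}+(\sqrt b-1)\sqrt B\Big)^t.$$

*(Proof in Appx. D.4.)*

### 4.3. Context-Dependent Models

K-SEQ succeeds because its weights approach the proportional ones as the mass becomes small. We now isolate this property.

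**Definition 4.5.** A verifier is **asymptotically proportional** if it satisfies (R3) on every input and the following holds. For all $M\ge1$ and $\varepsilon>0$ there is $\delta\in(0,1]$ such that, whenever $\ell\le M$ and $A\le\delta$, its weights are saturating and $w_i\le e^\varepsilon\ell(x_i)/b$.

K-SEQ has this property (Appx. C). So does the following variant of GR, which we call $\mathrm{GR}^+$:

> If $A\max_z\ell(z)\le1$, use $w_i=\ell(x_i)/b$. Otherwise, run GR.

The first branch is feasible and saturating, so $\mathrm{GR}^+$ is still single-step optimal.

Let $D_n(c)$ be the KL divergence of the target's $n$-token continuation of $c$ from the draft's.

**Theorem 4.6** (Optimal Threshold)**.** *Assume $1/M\le\ell_c\le M$ at every context.*

1. *If $\sup_cD_n(c)<n\log b$ for some $n$, then $\mathrm{LV}+S$ is linear for every asymptotically proportional $S$, including K-SEQ and $\mathrm{GR}^+$.*
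2. *If $\inf_cD_n(c)>n\log b$ for some $n$, then $\mathbb E\,t_{\mathsf{out}}$ is bounded uniformly over $H$ and over all lossless tree verifiers.*

*(Proof in Appx. D.5.)*

For full-support Markov models of finite order, $D_n(c)/n$ converges to the KL rate uniformly in $c$. The theorem then covers every rate except $\log b$.

### 4.4. The Price of Single-Step Optimality

The guarantee for $\mathrm{GR}^+$ concerns a fixed model as $H\to\infty$. We next show that no single-step optimal verifier has a good guarantee uniformly over models.

Let $H\ge2$, let $m=\lceil3\log H\rceil$, and let $N$ be a positive multiple of $16b$. The draft is always uniform on $\Sigma=\{1,\dots,N\}$. The target has independent positions, in three phases.

| Phase | Positions | Target distribution |
|---|---|---|
| I | $1,\dots,4m$ | law of the maximum of $b$ uniform tokens |
| II | $4m+1,\dots,5m$ | uniform on $\{1,\dots,N/(2b)\}$ |
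| III | beyond $5m$ | uniform on $\Sigma$ |

All likelihood ratios are at most $2b$.

**Theorem 4.7** (Separation)**.** *On this model:*

1. *For every single-step optimal $S$, both $\mathrm{LV}+S$ and $\mathrm{TV}+S$ have $\mathbb E\,t_{\mathsf{out}}\le5m+1$. If $N\ge bH$, the UniVer lifting of $S$ on the same i.i.d. drafts has $\mathbb E\,t_{\mathsf{out}}\le9m+1$.*
2. *LV with K-SEQ has $\mathbb E\,t_{\mathsf{out}}\ge c_bH$ for all $H\ge H_b$, where $c_b>0$ and $H_b$ depend only on $b$.*
3. *LV with the capped weights $w_i=\min\{1,\frac1{2bA}\}\,\ell(x_i)/b$ has $\mathbb E\,t_{\mathsf{out}}\ge H/(20b)$.*

*(Proof in Appx. D.6.)*

In Phase I, an optimal verifier never rejects, but it must always choose the largest token. It enters Phase II with too few scored nodes to pass through. K-SEQ gives up some mass and keeps many branches available.

**Remark.** Let $\alpha$ be the optimal acceptance probability at the root. LV with a single-step optimal verifier accepts at least $\alpha$ tokens in expectation, and no lossless verifier accepts more than $H\alpha$. The ratio is thus at most $H$ on every model, so Thm. 4.7 is tight up to a factor $O(\log H)$ for fixed $b$.

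## 5. Toy Examples

The following values are calculated from the theorems. We ran no experiments.

**A Deterministic Target.** Let $b=2$, $\Sigma=\{0,1\}$, $q(1)=1$, and $p(1)=\theta\in(0,1)$. All three verifiers attain the optimal single-step acceptance $\alpha=2\theta-\theta^2$. Their thresholds under LV nevertheless differ (see Appx. D.7).

| $S$ | $\Gamma_S$ | Threshold in $\theta$ | $\mathbb E\,t_{\mathsf{out}}$ at $\theta=0.52$ |
|---|---|---|---|
| K-SEQ | $\log(2\theta)$ | $0.5$ | $\Theta(H)$ |
| RRS | $\log\big(\theta(2^\theta+1-\theta)\big)$ | $\approx0.522$ | $O(1)$ |
| GR | $\log(2\theta-\theta^2)+\frac{\theta\log2}{2-\theta}$ | $\approx0.530$ | $O(1)$ |

For RRS, the maximum defining $\Gamma_S$ occurs strictly inside $(0,A_S)$. Thus the small-mass limit alone would give the wrong threshold.

**A Diffuse Draft.** Let $p$ be uniform on $N$ tokens and $q$ uniform on $3N/4$ of them. Then $\Gamma_{\text{K-SEQ}}=\log(3b/4)>0$, while $\alpha\le1-4^{-b}$ and $B=O(1/N)$. For each $b$ and all large $N$, LV is linear with K-SEQ but bounded with every vertex max-flow solver.

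## 6. Conclusion

We studied which single-step verifiers benefit from Layer Verification on deep complete trees. Under the assumptions of Thm. 4.2, the deciding quantity away from criticality is the entropy with which a verifier divides its score. K-SEQ attains the best threshold, and GR attains it after a small change. On position-dependent models, single-step optimality itself can cost a factor of order $H/\log H$. These results suggest that a verifier intended for lifting should be designed for how it spreads acceptance, as well as for how much it accepts.

## A. Limitations

Our results concern complete trees with i.i.d. children and large depth. Such trees have exponential size, so we make no claim about throughput, and nothing here contradicts the shallow-tree experiments of Cha et al. (2026). The constants in the linear bounds can be very small. We do not treat the boundary case $\Gamma_S=0$, and we do not claim that K-SEQ beats GR on every model.

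## B. Related Work

**Verification Rules.** K-SEQ, GR, and QuotaAccept (Chen et al., 2026) all target single-step acceptance. Block Verification (Sun et al., 2025) is optimal on a chain. The capped rule in Thm. 4.7 borrows its truncation and applies it to the layer mass. Closest to our question, Weng et al. (2026) prove that UniVer is conditionally optimal at each node under their drafting scheme, and note that it can miss the global optimum. We are not aware of an earlier survival criterion for LV, or of a separation growing with depth between base verifiers under one lifting.

**Limits of Draft Trees.** Pankratov & Alistarh (2025) use branching random walks to bound acceptance for deterministic draft trees, and Pan (2026) gives cross-entropy rates for such trees. Those works concern the choice of tree. We fix a sampled tree and vary the verifier.

**Borrowed Tools.** For weights independent of the mass, Thm. 4.2 reduces to the noncritical cases of the Kahane–Peyrière–Biggins criterion. The fractional-moment and $L^r$ methods below come from that literature. The additional difficulty here is the feedback through $A_t$. Part 2 of Thm. 4.6 is a standard first-moment bound, reflecting the $e^{\mathrm{KL}}$ sample size of importance sampling (Chatterjee & Diaconis, 2018). Phase I exploits the known fact that the best of $b$ samples has KL divergence at most $\log b-(b-1)/b$ (Beirami et al., 2024).

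## C. Details of the Base Verifiers

Here we define the three verifiers and check Assum. 4.1. Write $M=\max_z\ell(z)$.

### C.1. K-SEQ

Let $\beta(\rho)=\sum_z\min\{p(z),Aq(z)/\rho\}>0$. K-SEQ takes the root $\rho\in[1,b]$ of

$$1-(1-\beta(\rho))^b=\rho\beta(\rho).$$

It tests the candidates in order, accepting $x_i$ with probability $\min\{1,A\ell(x_i)/\rho\}$. This gives (R3).

The left side of the equation is nonincreasing in $\rho$, the right side is nondecreasing, and they cannot both be constant on an interval. The root is therefore unique and continuous in $A$. Hence the weights are continuous on $(0,1]$.

Since $\rho=\sum_{j=0}^{b-1}(1-\beta)^j$, the total flow to $z$ is $\min\{\rho p(z),Aq(z)\}$. Saturation is thus equivalent to $AM\le\rho$. In that case $\beta=A/\rho=1-(1-A)^{1/b}$, and so $A\le1-(1-1/M)^b$. Conversely, for such $A$, the value $\rho=A/(1-(1-A)^{1/b})$ satisfies $AM\le\rho$ and solves the equation. This proves (R1).

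If $AM<1$, the weights are saturating, $\beta\le A$, and $b(1-A)^{b-1}\le\rho\le b$. Index $i$ is accepted with probability $\frac{A\ell(x_i)}{\rho}\prod_{j<i}\big(1-\frac{A\ell(x_j)}{\rho}\big)$. Therefore

$$(1-AM)^{b-1}\frac{\ell(x_i)}b\le w_i\le(1-A)^{1-b}\frac{\ell(x_i)}b,\tag{5}$$

since averaging over repeated tokens preserves both bounds. This proves (R2), with $w_i(x;0)=\ell(x_i)/b$. It also verifies Defn. 4.5, with $\delta$ independent of the vocabulary.

### C.2. RRS

Assume $\alpha<1$. Put $c_0=0$ and $c_{i+1}=1+\sum_z(c_ip(z)-Aq(z))_+$. After $i$ rejections, the unnormalized residual target on $\Sigma$ is $(Aq-c_ip)_+$. The probability of $i$ rejections is $c_{i+1}-c_i\ge1-\alpha>0$. Candidate $i+1$, if reached, is accepted with probability

$$\min\left\{1,\frac{(A\ell(x_{i+1})-c_i)_+}{c_{i+1}-c_i}\right\}.$$

These probabilities are continuous in $A$, and the first test gives (R3). The total flow to $z$ is $\min\{Aq(z),c_bp(z)\}$. By induction, $c_b\ge1$ is nonincreasing in $A$, which gives (R1). When $AM\le1$, only the first test can succeed and the weights do not depend on $A$. This gives (R2).

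### C.3. GR

GR first computes the token totals $\mathbb E\,\pi(z\mid X)$ of a maximum flow. It then fits softmax acceptance probabilities to these totals by convex minimization. Its convex programs are dual to maximizing

$$-\mathbb E\sum_z\pi(z\mid X)\log\pi(z\mid X)$$

over flows with the given totals, where rejection counts as one more outcome. We take this maximizer as the definition of GR at zero tolerance.

The maximum flow value is continuous in $A$, and a saturating flow can be scaled down. Proportional weights are feasible for $A\le1/M$. Together these facts give (R1).

For $A<A_{\mathrm{GR}}$, mix a saturating flow at $A_{\mathrm{GR}}$ with a proportional flow at a small mass. This gives a saturating flow at $A$ in which rejection, and every drafted token with $q(z)>0$, has positive probability. The entropy maximizer is then also positive on these outcomes. Lagrange multipliers give the inner solution of Thomas & Pal (2026):

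$$\pi(z\mid x)=\frac{u_z}{1+\sum_{y\in\operatorname{set}(x)}u_y}\qquad(z\in\operatorname{set}(x)),\tag{6}$$

where $\operatorname{set}(x)$ is the set of distinct tokens in $x$, and $u_z>0$ exactly when $q(z)>0$.

As $A\to A'\in(0,A_{\mathrm{GR}}]$, the token totals tend to $A'q$. A nonempty polytope with a fixed constraint matrix depends continuously, in Hausdorff distance, on its right-hand side (Hoffman, 1952). Entropy is continuous and strictly concave, so its maximizer is continuous at $A'$. As $A\downarrow0$, the bound $p(z)^bu_z/(1+u_z)\le A$ gives $u_z\to0$. Saturation then gives $u_z/A\to q(z)/(1-(1-p(z))^b)$. This proves (R2).

For (R3), suppose a tuple containing $z$, with $q(z)>0$, is always rejected. The flow is maximum, so the total at $z$ is $Aq(z)>0$. Rerouting a little of that total through the rejected tuple increases entropy, because $-u\log u$ has infinite slope at zero. This is a contradiction.

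## D. Proofs

### D.1. Auxiliary Results

**Derivation of Eqn. (3).** Let $F_t=\mathbb E[A_{t+1}\mid\mathcal F_t]$ for $t<H$, and let $F_H=0$. On reaching layer $t$, LV's backward stage moves upward with probability $(1-A_t)/(1-F_t)$ (Cha et al., 2026, Eqn. (1)). Backward induction from $t=H$ gives $\Pr[t_{\mathsf{out}}\le t\mid\mathcal F_t]=1-F_t$ and $\Pr[t_{\mathsf{out}}<t\mid\mathcal F_t]=1-A_t$. If $F_t=1$, then $A_t=1$ and layer $t$ is never reached.

**Lemma D.1.** *Feasible weights at any mass satisfy $\mathbb E\min\{W,1\}\le\alpha$. If $\alpha<1$, then $\min_xW(x)\le\alpha$, and saturating weights also satisfy $\max_xW(x)\ge2-\alpha$.*

*Proof.* The weights $w_i/\max\{1,W\}$ satisfy Eqn. (1) at $A=1$. This gives the first two claims. If $\mathbb EW=1$, then $\mathbb E(W-1)_+=1-\mathbb E\min\{W,1\}\ge1-\alpha$. ∎

**Lemma D.2.** *Let $r\in(1,2]$ and $C\ge1$. Suppose that the weights are saturating, with $W\le C$, at every context and every mass in an interval $I\subset(0,1]$. Condition on $\mathcal F_{t_0}$ with $A_{t_0}\in I$, and let $\sigma$ be the first $t\ge t_0$ with $A_t\notin I$. Then, for $T\ge t_0$,*

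$$\mathbb EA_{T\wedge\sigma}=A_{t_0},\qquad \mathbb E|A_{T\wedge\sigma}-A_{t_0}|^r\le2C^r\sum_{t\ge t_0}\mathbb E\Big[\mathbb 1[t<\sigma]\sum_{v\in\mathcal L_t}\mathsf a_v^r\Big].$$

*Proof.* Reveal the child tuples one node at a time, in breadth-first order. Then $A_{T\wedge\sigma}-A_{t_0}$ is the sum of the martingale differences $\mathbb 1[t<\sigma]\,\mathsf a_v(W_v-1)$ over $v\in\mathcal L_t$ and $t_0\le t<T$. Here $|W_v-1|\le C$. Now apply the inequality $\mathbb E|\sum_jd_j|^r\le2\sum_j\mathbb E|d_j|^r$ for martingale differences (von Bahr & Esseen, 1965). ∎

Below, $L_j$ denotes the target-to-draft likelihood ratio of a $j$-token continuation. The expectation $\mathbb E_q^c$ samples that continuation from the target at context $c$.

**Lemma D.3** (Small Masses Survive)**.** *Let $S$ be asymptotically proportional, and let $\ell\le M$ everywhere. Fix $r\in(1,2]$, $\varepsilon\in(0,1]$, and $K<\infty$. There is $\eta>0$, depending only on $(S,b,M,r,\varepsilon,K)$, with the following property. Suppose that $0<A_{t_0}\le\eta$ and that every context $c$ in layer $t_0$ satisfies*

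$$\sum_{j\ge0}\big(e^{r\varepsilon}b^{1-r}\big)^j\,\mathbb E_q^c\big[L_j^{r-1}\big]\le K.\tag{7}$$

*Then $\mathbb E[A_T\mid\mathcal F_{t_0}]\ge A_{t_0}/2$ for all $T\ge t_0$.*

*Proof.* Take $\delta$ from Defn. 4.5. Set $I=(0,\delta]$, $C=eM$, $C'=2+4C^rK$, and $\eta=\delta(2C')^{-1/(r-1)}$. Condition on $\mathcal F_{t_0}$.

Before time $\sigma$, a node $j$ levels below $u\in\mathcal L_{t_0}$ has score at most $\mathsf a_u(e^\varepsilon/b)^jL_j$. There are $b^j$ such nodes, and the draft expectation of $L_j^r$ is the target expectation of $L_j^{r-1}$. The sum in Lemma D.2 is therefore at most $K\sum_u\mathsf a_u^r\le KA_{t_0}^r$. It follows that $\mathbb EA_{T\wedge\sigma}^r\le C'A_{t_0}^r$.

At time $\sigma$, the mass is either zero or larger than $\delta$. Thus

$$\mathbb E\big[A_\sigma\mathbb 1[\sigma\le T]\big]\le\delta^{1-r}C'A_{t_0}^r\le A_{t_0}/2.$$

Subtracting this from $\mathbb EA_{T\wedge\sigma}=A_{t_0}$ proves the claim. ∎

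### D.2. Proof of Theorem 4.2

Let $\psi_w(s)=\mathbb E\sum_iw_i^s$ for $s>0$. This function is jointly continuous in $(w,s)$ and convex in $s$, with $\psi_w(1)\le1$. For saturating weights, $\psi_w(1)=1$ and $\psi_w'(1)=-\gamma(w)$.

**Case $\Gamma_S<0$.** Let $\mathcal W$ be the closure of $\{w(\cdot\,;A):0<A\le1\}$. It is compact, because $w_i(x)\le1/p^{\otimes b}(x)$. By (R1) and (R2), any $w\in\mathcal W$ with $\psi_w(1)=1$ equals $w(\cdot\,;A)$ for some $A\in[0,A_S]$. Such a $w$ has $\psi_w'(1)>0$.

Hence every $w\in\mathcal W$ has an exponent $s_w\in(0,1)$ with $\psi_w(s_w)<1$. This inequality persists in a neighborhood of $w$ and, by convexity, for all exponents in $[s_w,1)$. Compactness gives a single $s\in(0,1)$ with $\kappa:=\max_{\mathcal W}\psi_w(s)<1$. Since scores are at most one,

$$\mathbb EA_t\le\mathbb E\sum_{v\in\mathcal L_t}\mathsf a_v^s\le\kappa^t.\tag{8}$$

**Case $\Gamma_S>0$.** By continuity, choose $A_\circ\in(0,A_S)$ with positive split entropy.

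*Step 1: reaching $A_\circ$ with small scores.* We claim that for each $k$, some finite realization of the tree ends in a layer $t_0$ with

$$|A_{t_0}-A_\circ|\le b^{-k},\qquad\max_{v\in\mathcal L_{t_0}}\mathsf a_v\le b^{-k}.\tag{9}$$

Every finite realization has positive probability, since $p$ has full support.

Call $\mathsf a_v/A_t$ the *share* of $v$. If all nodes in a layer draw the same tuple $x$ with $W(x)>0$, the mass is multiplied by $W(x)$ and the largest share does not increase. Begin with $k$ layers in which this tuple is $(z,\dots,z)$, where $q(z)>0$. By (R3), the mass remains positive, and every share becomes $b^{-k}$.

At the current mass $A$, let $W^-$ and $W^+>0$ be the minimum and maximum of $W(\cdot\,;A)$. Continue with two loops.

1. While $AW^->A_\circ$, give every node a minimizing tuple. The mass stays above $A_\circ$ and is multiplied by at most $\alpha$ each time, by Lemma D.1. So this loop ends.
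2. While $AW^+<A_\circ$, give every node a maximizing tuple. After the first such move, the mass lies in $(0,A_\circ)$, where the weights are saturating. Each later move multiplies it by at least $2-\alpha$. So this loop also ends.

We now have $AW^-\le A_\circ\le AW^+$. If the second loop ran, the left inequality follows from $AW^-\le A<A_\circ$.

For the last layer, start with minimizing tuples everywhere and switch the nodes to maximizing tuples one at a time. The resulting mass moves from $AW^-$ to $AW^+$ in steps of at most $\mathsf a_vW^+\le\mathsf a_v/A\le b^{-k}$. Every child score obeys the same bound. One of these configurations therefore satisfies Eqn. (9).

*Step 2: staying near $A_\circ$.* At $A_\circ$ we have $\psi_w'(1)<0$. So there are $r\in(1,2]$, $\kappa<1$, and $I=[A_\circ-2\delta,A_\circ+2\delta]\subset(0,A_S)$, with $\delta>0$, such that $\psi_{w(\cdot;A)}(r)\le\kappa$ on $I$. On this interval, $W\le C:=1/(A_\circ-2\delta)$.

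Condition on a realization satisfying Eqn. (9). Then $\sum_v\mathsf a_v^r\le b^{-k(r-1)}$ in layer $t_0$, and Lemma D.2 gives

$$\mathbb E|A_{T\wedge\sigma}-A_{t_0}|^r\le\frac{2C^rb^{-k(r-1)}}{1-\kappa}.$$

Choose $k$ so that this is at most $\delta^r/2$ and $b^{-k}\le\delta$. Markov's inequality gives $\Pr[\sigma\le T]\le1/2$ for all $T$. With positive probability the mass thus stays in $I$ forever, and $\inf_t\mathbb EA_t>0$. ∎

### D.3. Proof of Theorem 4.3

Regularity was proved in Appx. C. Eqn. (4) bounds every $\Gamma_S$ by $\log b-\mathrm{KL}(q\|p)$, and Eqn. (5) shows that K-SEQ attains this bound at $A=0$.

For the other two verifiers, use Eqn. (4), Pinsker's inequality, and continuity at the endpoints. It suffices to prove, for $0<A<A_S$, that

$$\|P_w-P_\circ\|_1\ge\frac{\mu^b(1-\alpha)}{2b}.\tag{10}$$

Note that $\alpha<1$ implies $|\Sigma|\ge2$.

**RRS.** Choose $z$ with $\ell(z)\le1$, and choose $y\ne z$. On the tuple $(z,y,\dots,y)$, we have $w_1=\ell(z)$. This entry alone contributes $p(y)^{b-1}q(z)(1-1/b)\ge\mu^b/2$ to the distance.

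**GR.** In Eqn. (6), choose distinct $z,y$ with $u_z$ largest and $u_y$ smallest. The tuple $(y,\dots,y)$ minimizes $W$, so Lemma D.1 gives $u_y/(1+u_y)\le\alpha$. Put $w'=w_1(z,y,\dots,y)$ and $w''=w_1(z,\dots,z)$. Then

$$\frac{w''}{w'}=\frac1b\Big(1+\frac{u_y}{1+u_z}\Big)\le\frac{1+\alpha}2=:\kappa<1.$$

The proportional weight at both entries is $h=\ell(z)/b$, and

$$|h-w''|+|w'-h|\ge(h-w'')+\kappa(w'-h)\ge(1-\kappa)h.$$

Both tuples have draft probability at least $p(z)\mu^{b-1}$. This gives Eqn. (10).

**The open set.** Choose a full-support pair with $\mathrm{KL}(q\|p)=\log b$. It has $\alpha<1$. Otherwise $q(z)\le1-(1-p(z))^b<bp(z)$ for every $z$, which forces a smaller divergence.

Moving $q$ slightly toward $p$ strictly lowers the divergence, by convexity. The divergence, $\alpha$, and the smallest entry $\mu$ are continuous in $(p,q)$. After a small enough move, our bounds therefore give $\max\{\Gamma_{\mathrm{GR}},\Gamma_{\mathrm{RRS}}\}<0<\Gamma_{\text{K-SEQ}}$ throughout a neighborhood. Apply Thm. 4.2. ∎

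### D.4. Proof of Proposition 4.4

At a vertex, the bipartite graph of positive tuple-to-token flows has no cycle. Otherwise, alternating perturbations along the cycle would be feasible in both directions. Root each nontrivial component at a token. Every tuple of degree at least two then has a child token, and distinct tuples have distinct children. So at most $|\Sigma|$ tuples send flow to more than one token.

Call a tuple exceptional if it is one of these or contains a repeated token. Exceptional tuples have total probability at most $B$. On all other tuples, $\sum_i\sqrt{w_i}=\sqrt W$, while in general $\sum_i\sqrt{w_i}\le\sqrt{bW}$. By Cauchy–Schwarz and $\mathbb EW\le1$,

$$\psi_w(1/2)\le\mathbb E\sqrt W+(\sqrt b-1)\sqrt B.$$

Let $h=\mathbb E\min\{W,1\}\le\alpha$. Cauchy–Schwarz also gives

$$(\mathbb E\sqrt W)^2\le h\,\mathbb E\max\{W,1\}\le h(2-h)\le1-(1-\alpha)^2.$$

These bounds hold at every mass, so Eqn. (8) applies with $s=1/2$. ∎

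### D.5. Proof of Theorem 4.6

Since $|\log L_n|\le n\log M$, Hoeffding's lemma gives, for every real $s$,

$$\mathbb E_q^c[L_n^s]\le\exp\big(sD_n(c)+s^2n^2(\log M)^2/2\big).\tag{11}$$

**Part 1.** By Eqn. (11), we can choose $r\in(1,2]$ and then $\varepsilon\in(0,1]$ so that

$$\sup_c\big(e^{r\varepsilon}b^{1-r}\big)^n\,\mathbb E_q^c[L_n^{r-1}]<1.$$

Split a continuation into blocks of length $n$ and condition on successive blocks. The last, incomplete block contributes a bounded factor. Thus Eqn. (7) holds with one $K$ for all contexts.

Take $\eta$ from Lemma D.3, and let $\tau$ be the first time with $A_\tau\le\eta$. Put $Y=A_\tau$ if $\tau<\infty$, and $Y=\eta$ otherwise. The target has full support, so (R3) gives $Y>0$. For every $T$,

$$\mathbb EA_T\ge\eta\Pr[\tau>T]+\tfrac12\mathbb E\big[A_\tau\mathbb 1[\tau\le T]\big]\ge\tfrac12\mathbb EY>0.$$

**Part 2.** Fix a string $z$ of length $t$. By losslessness, the accepted path begins with $z$ with probability at most $q(z)$. By a union bound over layer $t$, this probability is also at most $b^tp(z)$. For $s\in(0,1)$ and the root context $c$,

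$$\Pr[t_{\mathsf{out}}\ge t]\le\sum_zq(z)^{1-s}\big(b^tp(z)\big)^s=b^{st}\,\mathbb E_q^c[L_t^{-s}].$$

For small $s$, Eqn. (11) gives $\sup_cb^{sn}\mathbb E_q^c[L_n^{-s}]<1$. Splitting into blocks shows that the bound decays exponentially in $t$. ∎

### D.6. Proof of Theorem 4.7

**Part 1: optimal verifiers.** At mass one in Phase I, accepting the largest candidate is a flow of value one. Every optimal verifier therefore always accepts, and its accepted token $Y$ has law $q$. Now $Y\le\max_iX_i$, and these two variables have the same law. Hence they are equal almost surely.

By induction, $A_t=1$ throughout Phase I, and only maximal children receive positive scores. The expected number of maximal children of a node is

$$\nu=\frac bN\sum_{j=1}^N(j/N)^{b-1}\le1+\frac bN\le\frac{17}{16}.$$

In Phase II, only children in the target's support can receive positive scores. Each node has on average $1/2$ such children. Since $A_{5m}$ is at most the number of nodes with positive score,

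$$\mathbb EA_{5m}\le\nu^{4m}2^{-m}\le(2/3)^m\le1/H.$$

Eqn. (3) and monotonicity give $\mathbb E\,t_{\mathsf{out}}\le5m+1$. TV passes Phase II with probability at most $2^{-m}$, so it obeys the same bound.

The UniVer lifting runs the base verifier at each node with that node's own scale in place of $A$, starting from scale one. If the children have acceptance probabilities $\pi_1,\dots,\pi_b$, child $j$ gets scale $\pi_j/(1-\sum_{i<j}\pi_i)$, with $0/0=0$. No accepted path contains a node of scale zero.

Follow maximal children from the root through Phase I. A tie for the maximum occurs with probability at most $4m(\nu-1)\le4m/H$. Without a tie, each node on this path has scale one, and all other nodes through depth $4m$ have scale zero. The last node of the path has a continuation through Phase II inside the target's support with probability at most $2^{-m}$. Hence $\Pr[t_{\mathsf{out}}\ge5m]\le(4m+1)/H$, and $\mathbb E\,t_{\mathsf{out}}\le9m+1$.

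**Part 2: K-SEQ.** In Phase I, $\ell(j)$ is the average of $bx^{b-1}$ over $((j-1)/N,j/N]$. Jensen's inequality gives $\mathbb E_p\ell^2\le b^2/(2b-1)$. Thus, in the three phases respectively,

$$\mathbb E_q[\ell]/b=\mathbb E_p[\ell^2]/b\ \le\ 2/3,\quad 2,\quad 1/2.\tag{12}$$

Take $r=2$ and $\varepsilon=1/100$. Positions are independent, so each term in Eqn. (7) is a product of per-position factors. These are at most $0.7$ in Phases I and III and at most $2.1$ in Phase II. Starting at any depth $k\le m$, at least $3m$ Phase I factors precede Phase II. Since $0.7^3\cdot2.1<0.73$, the sum in Eqn. (7) is at most

$$\sum_{j\ge0}0.7^j+\sum_{j\ge1}0.73^j+\sum_{j\ge1}0.7^j<9.$$

Lemma D.3, with $M=2b$ and $K=9$, supplies $\eta$ depending only on $b$. Fix $k\ge1$ with $2^{-k}\le\eta$, and take $H$ large enough that $m\ge k$.

Consider the event that all tokens in the first $k$ layers lie in $(N/(8b),N/(4b)]$. Its probability is $(8b)^{-(b+\dots+b^k)}$. For these tokens, $b(8b)^{1-b}\le\ell\le b(4b)^{1-b}$. Since $1\le\rho\le b$, the K-SEQ weights on this event satisfy

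$$(8b)^{1-b}\le\ell(x_1)/b\le W\le\sum_i\ell(x_i)\le1/2.$$

Consequently $(8b)^{(1-b)k}\le A_k\le\eta$. Lemma D.3 now gives, for all $t\ge k$,

$$\mathbb EA_t\ge c_b:=\tfrac12(8b)^{(1-b)k-(b+\dots+b^k)}.$$

Monotonicity extends this to $t<k$.

**Part 3: capped weights.** These weights are feasible because $\ell\le2b$. Let $L(v)$ be the likelihood ratio of the path to $v$. Define the mean-one martingale $V_t=b^{-t}\sum_{v\in\mathcal L_t}L(v)$ and its running maximum $V_t^*$. We claim that

$$\mathsf a_v=\frac{b^{-t}L(v)}{2b\,V_{t-1}^*}\qquad(v\in\mathcal L_t,\ t\ge1).$$

This holds for $t=1$. If it holds at $t$ and $A_t>0$, then $\min\{1,1/(2bA_t)\}=V_{t-1}^*/V_t^*$, which proves it at $t+1$. If $A_t=0$, both sides vanish thereafter.

Cauchy–Schwarz and Doob's inequality $\|V_t^*\|_2\le2\|V_t\|_2$ now give

$$2b\,\mathbb EA_t\ge\mathbb E\frac{V_t}{V_t^*}\ge\frac1{\mathbb E[V_tV_t^*]}\ge\frac1{2\,\mathbb EV_t^2}.$$

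Expand $V_t^2$ over pairs of nodes. The pairs whose last common ancestor has depth $j$ contribute at most $b^{-j}\mathbb E_q[L_j]$ in expectation. By Eqn. (12) and $(2/3)^4\cdot2=32/81$,

$$\mathbb EV_t^2\le\sum_{j\ge0}(2/3)^j+\sum_{j\ge1}(32/81)^j+\sum_{j\ge1}2^{-j}<5.$$

Thus $\mathbb EA_t\ge1/(20b)$ for every $t$. ∎

### D.7. Calculations for Section 5

The value for K-SEQ follows from Thm. 4.3. For GR and RRS, saturation holds exactly when $A\le\alpha=2\theta-\theta^2$.

By Eqn. (6), GR gives total weight $1/\alpha$ to each tuple containing token $1$. It halves this weight on $(1,1)$. Hence $\gamma=\log\alpha+(\theta^2/\alpha)\log2$ at every saturating mass.

For RRS, let $y=\min\{1,\theta/A\}$, which ranges over $[1/(2-\theta),1]$. The tuples $(1,0)$ and $(1,1)$ each have total weight $y/\theta$. The tuple $(0,1)$ has weight $(1-y)/(\theta(1-\theta))$. Therefore

$$\gamma=y\log\frac{\theta2^\theta}{y}+(1-y)\log\frac{\theta(1-\theta)}{1-y}.$$

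This concave function is maximized at $y=2^\theta/(2^\theta+1-\theta)$, which lies strictly inside the range. Its maximum is $\log\big(\theta(2^\theta+1-\theta)\big)$.
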